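# INVERSES OF LAPLACE AND CAUCHY KERNEL MATRICES CAN HAVE ARBITRARY FARFIELD BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel matrices of potential theory have farfield blocks of low numerical rank on every point set, and many fast solvers rely on the same property of the inverse. This paper shows that the property fails for the inverse in the worst case. Consider the kernels $|x-y|^{-\alpha}$, $\alpha>0$, and $-\log|x-y|$ in $\mathbb R^d$, $d\ge2$. Every real $m\times m$ matrix with bounded entries occurs, up to a scalar factor and an error $\epsilon$, as a farfield block of the inverse of a kernel matrix on $O(m^2\log(m/\epsilon))$ points. This kernel matrix has a suitably chosen constant diagonal, is symmetric positive definite, and has condition number polynomial in $m/\epsilon$. The construction also gives nearly uniform sets of $n$ points on which an $\mathcal H$ matrix approximation of the inverse needs rank $\Omega((n/\log n)^{1-1/d})$, even for a small fixed relative accuracy. This is sharp up to logarithmic factors when the condition number and the spread of the points are polynomially bounded. Furthermore, a solver of cost $n^a$ for such kernel systems would solve general dense systems of order $m$ at cost $m^{2a}$, both costs being taken up to factors polylogarithmic in size, conditioning and accuracy. Apart from positive definiteness, the same results hold for the Cauchy kernel $1/(x-y)$ on a single planar point set with any bounded diagonal.

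**1. Introduction.** The Fast Multipole Method [12] rests on the observation that two distant groups of points interact through a matrix of low numerical rank, however the points are arranged within the groups. The $\mathcal H$ and $\mathcal H^2$ formats [3, 13] give this observation an algebraic form, and schemes such as SMASH, due to Cai, Chow, Saad and Xi [4], construct these formats from the points and the kernel. Solving a linear system is more difficult. The HSS solvers used in [4] are effective for points on a curve, but their ranks grow when the points fill a surface or a volume. Approximate inverse preconditioners for $\mathcal H^2$ systems are left there as future work. The underlying questions are whether the inverse of a nonoscillatory kernel matrix inherits its farfield structure, and whether solving can be made almost as cheap as multiplying on arbitrary point sets.

Earlier work on these questions falls into three groups. The first consists of algorithms, such as $\mathcal H^2$ arithmetic [3, 13] and strong recursive skeletonization [16, 17]. They have nearly linear cost provided that the ranks met during elimination stay small, which is often observed in practice. The second consists of compressibility theorems. These cover inverses of finite element matrices [2], of Galerkin matrices of the single layer operator [9], and of kernel matrices formed from continuous Green's functions of elliptic operators [1, 20]. They all use the variational structure of an underlying elliptic problem. For Cauchy-like matrices on two disjoint point sets there is an algebraic reason instead, since the inverse is again Cauchy-like [11, 19]. The third group consists of negative results. Engquist and Zhao [7] bound from below the ranks of the high frequency Helmholtz Green's function. Kyng and Zhang [15], whose work is closest in spirit to ours, show that several classes of sparse systems, such as two-dimensional truss matrices, are as hard as general systems. These results use an oscillatory kernel or a freely chosen sparsity pattern. We know of no comparable result for a dense Laplace or Cauchy kernel matrix, where every point interacts with every other and the positions determine all off-diagonal entries.

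**1.1. Contributions.** This paper answers the first question negatively and ties the second to the complexity of general linear systems. In items 1–3, $A$ is the matrix of $|x-y|^{-\alpha}$ or $-\log|x-y|$ on $n$ points in $\mathbb R^d$, $d\ge2$, with a constant diagonal. For $\alpha>0$ the diagonal can be any prescribed positive number. For the logarithm it is set by the construction.

*1. Arbitrary farfield blocks.* Every real $m\times m$ matrix with entries in $[-\frac12,\frac12]$ is within $\epsilon$ of a multiple of a farfield block of some $A^{-1}$. Here $n=O(m^2\log(m/\epsilon))$, and $A$ is symmetric positive definite (SPD) with condition number polynomial in $m/\epsilon$ (Theorem 4.2).

*2. The worst-case rank of the inverse.* There are polynomially conditioned SPD matrices $A$, on point sets that are quasi-uniform up to a factor $O(\log n)$, whose inverses require $\mathcal H$ rank $\Omega((n/\log n)^{1-1/d})$ at a small fixed relative accuracy. For these matrices, every SPD approximate inverse of polylogarithmic $\mathcal H$ rank leaves a condition number that grows like a power of $n$ (Theorem 5.1). Rank $O(n^{1-1/d}\log^dn)$ always suffices when the conditioning and the spread are polynomially bounded (Theorem 5.2).

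*3. Hardness for every solver.* A general dense system of order $m$ reduces to one SPD kernel system on $m^2$ points, up to a factor logarithmic in size, conditioning and accuracy. A nearly linear solver for kernel systems, with polylogarithmic dependence on conditioning and accuracy, would thus give a nearly quadratic solver for all dense systems (Theorem 7.1).

*4. The Cauchy kernel.* The statements on farfield blocks, approximation ranks and hardness also hold, without definiteness, for the model kernel $1/(x-y)$ of [4] when sources and targets coincide and the diagonal is bounded (Theorems 6.2 and 7.1).

These are asymptotic worst-case results. The point sets are finely tuned and the exponent in the bound on the condition number is large. They do not conflict with [1, 2, 9, 20], because a singular kernel with a constant diagonal need not come from a variational problem.

The construction places the points on small rings. The alternating vector on a ring has almost no self-interaction, and its interaction with other rings decays like a high power of the distance. Consequently $A^{-1}$ is dominated by the inverse of a nearest-neighbor matrix, which we control through the radii. The idea is borrowed from tight-binding models in solid state physics, and the use of auxiliary sites to tune couplings is modeled on perturbation gadgets [18]. We also use Ewald's splitting [8], a systolic layout [14], and the folklore exchange of two values by three additions.

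**1.2. Outline and Notation.** Section 2 fixes the definitions. Section 3 constructs the point sets, and Section 4 uses them to produce arbitrary farfield blocks. Ranks are analyzed in Section 5, the Cauchy kernel in Section 6, and complexity in Section 7. Section 8 concludes.

We use the following conventions:

- $\|\cdot\|$ is the spectral norm, $\|\cdot\|_{\max}$ is the largest modulus of an entry, and $\operatorname{cond}(A)=\|A\|\|A^{-1}\|$;
- $A|_{Y\times Z}$ is the submatrix whose rows and columns belong to the point sets $Y$ and $Z$;
- $G\succeq G'$ means that $G-G'$ is positive semidefinite;
- $C$ and $c$ are positive constants that may change between occurrences. They depend only on $d$, $\alpha$ and the parameter $\eta$ of Section 2.2.

**2. Kernel matrices and hierarchical rank structure.**

**2.1. Kernel matrices.** Fix $d\ge2$ and $\alpha\ge0$. For a set $X\subset\mathbb R^d$ of $n$ points and $\delta\in\mathbb R$, let $A=A(X,\delta)=[\kappa(x,y)]_{x,y\in X}$, where

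$$
(2.1)\qquad \kappa(x,y)=\begin{cases}|x-y|^{-\alpha},&x\ne y,\ \alpha>0,\\ -\log|x-y|,&x\neq y,\ \alpha=0,\\ \delta,&x=y.\end{cases}
$$

The Laplace kernels correspond to $\alpha=d-2$. For $\alpha>0$ we have $A(hX,h^{-\alpha}\delta)=h^{-\alpha}A(X,\delta)$, so a dilation changes a positive diagonal into any other.

As in [4], the center and radius of a set are those of its smallest enclosing ball. We call $Y\times Z$ a *farfield block* if the sum of the radii of $Y$ and $Z$ is at most one third of the distance between their centers. The *spread* of $X$ is its diameter divided by the smallest distance between two of its points.

**2.2. $\mathcal H$ matrices.** Bisect a smallest axis-parallel cube containing $X$ repeatedly in all directions, so that level $l$ has $2^{dl}$ boxes. Fix $\eta\ge1$. Two boxes of the same level are *admissible* if their distance in the maximum norm is at least $\eta$ times their side.

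DEFINITION 2.1. *A matrix indexed by $X$ is an $\mathcal H$ matrix of rank $r$ if its block for each admissible pair has rank at most $r$.*

For any fixed separation ratio and sufficiently large $\eta$, this includes the $\mathcal H$ and $\mathcal H^2$ matrices of [4] on this tree whose ranks and leaf sizes are at most $r$.

An *admissible leaf* is an admissible pair whose parents are not admissible. Each pair of distinct points lies in exactly one admissible leaf. The two boxes of a leaf are within $C$ side lengths of each other, so each box belongs to at most $C$ leaves. Tensor Chebyshev interpolation on the leaves gives the following standard result [3, Chapter 4], [13, Chapter 4].

LEMMA 2.2. *Let $n\ge C$ and $0<\epsilon\le1/2$. There is a symmetric $\mathcal H$ matrix $\hat A$ of rank $C\log^d(n/\epsilon)$ such that $\|A-\hat A\|\le\epsilon\|A\|$.*

The lower bounds use only the following property of the format.

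LEMMA 2.3. *Let $G$ be an $\mathcal H$ matrix of rank $r$ and let $l\ge0$. Then $G=G_{\rm near}+G_{\rm far}$, where $\operatorname{rank}G_{\rm far}\le C2^{dl}r$ and the $(x,y)$ entry of $G_{\rm near}$ vanishes if $|x-y|>C2^{-l}\operatorname{diam}X$.*

*Proof.* Let $G_{\rm far}$ consist of the admissible leaves of levels at most $l$. There are at most $C2^{dl}$ of them. Every remaining entry belongs to a pair of boxes of level $l$ that is not admissible. □

**3. Construction of the point sets.** In this section we show that the inverse of any symmetric five-point matrix can be reproduced inside the inverse of a kernel matrix.

**3.1. Rings.** Identify $\mathbb R^d$ with $\mathbb C\times\mathbb R^{d-2}$.

DEFINITION 3.1. *A finite set of centers $z_u\in\mathbb R^d$ is a* contact configuration *if for all $u\neq v$ either $z_u-z_v=(e^{\mathrm i\pi l/6},0)$ with $l\in\mathbb Z$, or $|z_u-z_v|\ge5/4$. In the first case $u$ and $v$ are* adjacent. *A* contact matrix *$H$ is the adjacency matrix of such a configuration plus a diagonal matrix with entries in $[-5,5]$.*

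Let $N\ge2$ bound the number of centers and their diameter. Let $k\ge C_0\log N$ be a multiple of 12, and put

$$
s=2k,\qquad \zeta=e^{2\pi\mathrm i/s},\qquad \rho=1/100,\qquad \theta=50/51 .
$$

We write $f\lesssim g$ for $f\le(kN)^Cg$. The constant $C_0$ is so large that $(kN)^C\theta^k\le1/2$ for each of the finitely many constants $C$ that occur. When $\alpha=0$ we use the off-diagonal entries $\log(2^k/|x-y|)$ in this section. A final dilation by $2^{-k}$ restores (2.1) without changing the matrix.

The set $X$ consists of one ring around each center:

$$
x_{u,j}=z_u+(\rho_u\zeta^j,0),\qquad j=0,\dots,s-1,\qquad |\rho_u-\rho|\le\rho/1000 .
$$

Let $A_{uv}$ be the block of $A$ for rings $u$ and $v$, and let $q=s^{-1/2}((-1)^j)_{j=0}^{s-1}$. Put $V=I\otimes q$, and complete it to an orthogonal matrix $[V,V_\perp]$. The block $A_{uu}$ is circulant, so

$$
(3.1)\qquad A_{uu}q=(\delta-\psi(\rho_u))q,\qquad \psi(\rho_u):=-\sum_{j=1}^{s-1}(-1)^j\kappa(x_{u,0},x_{u,j}).
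$$

We choose $\delta=\psi(\rho)$, which makes $q$ a null vector for a ring of radius $\rho$.

Finally, let $t=q^TA_{uv}q$ for two adjacent rings of radius $\rho$. A rotation by $\pi/6$ shifts the index $j$ by the even number $k/6$, so $t$ is the same for all adjacent pairs.

**3.2. Interaction between rings.** The next lemma shows that $t$ dominates all other couplings between the vectors $q$.

LEMMA 3.2. *We have $50^{-2k}\lesssim t\lesssim51^{-k}$. Moreover, for $u\ne v$,*

$$
\begin{aligned}
(3.2)\qquad&\|A_{uv}q\|\lesssim51^{-k},\\
(3.3)\qquad&|q^TA_{uv}q-t|\lesssim51^{-k}\big(|\rho_u-\rho|+|\rho_v-\rho|\big)&&\text{if } u,v\text{ are adjacent},\\
(3.4)\qquad&|q^TA_{uv}q|\lesssim51^{-2k}&&\text{otherwise}.
\end{aligned}
$$

*Proof.* Write $z_u-z_v=(z,y)$ and $h=|z_u-z_v|\ge1$. For nonzero complex $\xi_1,\xi_2$, put

$$
a=\rho_u\xi_1-\rho_v\xi_2,\qquad b=\rho_u/\xi_1-\rho_v/\xi_2,\qquad w=h^{-2}\big((z+a)(\bar z+b)+|y|^2\big).
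$$

At $(\xi_1,\xi_2)=(\zeta^i,\zeta^j)$ we have $h^2w=|x_{u,i}-x_{v,j}|^2$. Hence the entries of $A_{uv}$ are values of $\Phi=h^{-\alpha}w^{-\alpha/2}$ if $\alpha>0$. If $\alpha=0$, they are values of $\Phi=-\frac12\log w$ plus a constant, which $q$ annihilates. By the inequality of arithmetic and geometric means,

$$
|w-1|\le\Big(1+\frac{|a|+|b|}{2h}\Big)^2-1 .
$$

Let $\mathcal A$ be the annulus $1/51\le|\xi|\le51$. Then $(|a|+|b|)/(2h)\le0.41$ in each of two cases:

(a) $|\xi_1|=1$ and $\xi_2\in\mathcal A$;

(b) $\xi_1,\xi_2\in\mathcal A$ and $h\ge5/4$.

In both cases $|w-1|\le0.99$. So $\Phi$ is analytic there, and $\Phi$ and its derivatives with respect to the radii are bounded by $C$.

Summation over a ring against $(-1)^j$ retains only the Laurent coefficients whose index is an odd multiple of $k$. Cauchy's estimates in case (a), applied to $\Phi$ and to its derivatives, give (3.2) and (3.3). In case (b) they give (3.4). The upper bound on $t$ follows from (3.2).

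For the lower bound take $z=1$, $y=0$ and $\rho_u=\rho_v=\rho$. Since $k$ is even, replacing $\xi_1$ by $-\xi_1$ does not change the retained coefficients. It gives

$$
w=(1-\rho\xi_1-\rho\xi_2)(1-\rho/\xi_1-\rho/\xi_2).
$$

The functions $(1-x)^{-\alpha/2}$, for $\alpha>0$, and $-\frac12\log(1-x)$ have nonnegative Taylor coefficients, and the coefficient of $x^{2k}$ is at least $c/k$. Thus all Laurent coefficients of $\Phi$ are nonnegative. Keeping only that of $\xi_1^k\xi_2^k$, we obtain

$$
t\ge s\,\frac ck\binom{2k}{k}\rho^{2k}\ge\frac ck\,50^{-2k}.\qquad\square
$$

**3.3. Positivity on the complement.** Vectors orthogonal to $q$ interact over long distances, and these interactions are not small. We control them by their sign.

LEMMA 3.3. *If all radii equal $\rho$, then $V_\perp^TAV_\perp\succeq ck^{-2}I$. In addition, $\delta\ge ck^{-2}$.*

*Proof.* For $x\ne y$ in $X$,

$$
(3.5)\qquad \kappa(x,y)=\int_{\tau_1}^\infty e^{-\tau|x-y|^2}\,d\nu(\tau)+O(4^{-k}N^2),\qquad d\nu=c_\alpha\tau^{\alpha/2-1}d\tau .
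$$

For $\alpha>0$ this holds exactly, with $\tau_1=0$ and a constant $c_\alpha>0$. For $\alpha=0$ it is the expansion of the exponential integral at zero, with $c_\alpha=1/2$ and $\tau_1=e^{-\gamma_E}4^{-k}$, where $\gamma_E$ is Euler's constant.

Splitting the integral at $\tau=k$ gives

$$
(3.6)\qquad A=A^{\rm sm}+I\otimes S+E.
$$

Here $A^{\rm sm}$ contains the integrals over $(\tau_1,k)$, including those for $x=y$. It is positive semidefinite because Gaussians are positive definite functions. The circulant $S$ contains the integrals over $(k,\infty)$ for distinct points of one ring, and its diagonal is chosen so that $E$ has zero diagonal. Points on different rings are at least $0.98$ apart, so $\|E\|\lesssim2^{-k}$.

Let $\sigma_\mu$ be the eigenvalue of $S$ for the vector $(\zeta^{j\mu})_j$, so that $\sigma_k$ belongs to $q$. Define

$$
p_\tau(\mu)=\frac1s\sum_{j=0}^{s-1}e^{-2\rho^2\tau(1-\cos(2\pi j/s))}\zeta^{j\mu}.
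$$

This is the distribution at time $\tau$ of the simple random walk on $\mathbb Z/s\mathbb Z$ that starts at $0$ and jumps at rate $2\rho^2$. We have

$$
(3.7)\qquad q^TA^{\rm sm}_{uu}q=s\int_{\tau_1}^kp_\tau(k)\,d\nu,\qquad \sigma_\mu-\sigma_k=s\int_k^\infty\big(p_\tau(\mu)-p_\tau(k)\big)\,d\nu .
$$

Reaching $k$ takes at least $k$ jumps, so $p_\tau(k)\le(2\rho^2\tau)^k/k!\le2^{-k}$ for $\tau\le k$. Since $q^TA_{uu}q=0$, (3.6) and (3.7) give $|\sigma_k|\lesssim2^{-k}$.

The differences $D_\mu=p_\tau(\mu)-p_\tau(\mu+1)$, $0\le\mu<k$, satisfy

$$
\partial_\tau D_\mu=\rho^2(D_{\mu-1}-2D_\mu+D_{\mu+1}),\qquad D_{-1}=-D_0,\quad D_k=-D_{k-1}.
$$

This system has nonnegative off-diagonal coefficients and nonnegative initial values, so $D_\mu\ge0$. By the symmetry $p_\tau(-\mu)=p_\tau(\mu)$, every $\mu\ne k$ then satisfies

$$
p_\tau(\mu)-p_\tau(k)\ge D_{k-1}=\frac{\partial_\tau p_\tau(k)}{2\rho^2}\ge0 .
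$$

Put $\tau_2=s^2/(2\rho^2)$. As $1-\cos(2\pi j/s)\ge8j^2/s^2$ for $|j|\le k$, we have

$$
p_{\tau_2}(k)\ge\frac1s\Big(1-2\sum_{j\ge1}e^{-8j^2}\Big)\ge\frac{0.9}{s}.
$$

On $(k,\tau_2)$ the density of $\nu$ is at least $c_\alpha/\tau_2$. Therefore

$$
\sigma_\mu-\sigma_k\ge\frac{c_\alpha s}{2\rho^2\tau_2}\Big(\frac{0.9}s-2^{-k}\Big)\ge ck^{-2},\qquad \mu\neq k.
$$

Together with (3.6), this proves the first claim. The second follows because $A_{uu}$ has trace $s\delta$, one zero eigenvalue, and $s-1$ eigenvalues that are at least $ck^{-2}$. □

Given a contact matrix $H$, we now set

$$
(3.8)\qquad \rho_u=\rho\,(1-tH_{uu}/\delta)^{-1/\alpha}\quad(\alpha>0),\qquad \rho_u=\rho\,e^{tH_{uu}}\quad(\alpha=0).
$$

Then $|\rho_u-\rho|\lesssim t$, so these radii are in the permitted range. In the two cases $\psi(\rho_u)$ equals $\delta(\rho_u/\rho)^{-\alpha}$ and $\delta-\log(\rho_u/\rho)$, respectively. Thus (3.1) becomes $A_{uu}q=tH_{uu}q$.

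THEOREM 3.4. *Let $H$ be a contact matrix with $\|H^{-1}\|\le N$, and choose the radii by (3.8). Then $A$ is nonsingular, $\operatorname{cond}(A)\le e^{Ck}$, and*

$$
(3.9)\qquad \|tA^{-1}-VH^{-1}V^T\|\le\theta^k .
$$

*If $H$ is SPD, so is $A$.*

*Proof.* Put $A_{11}=V^TAV$, $A_{21}=V_\perp^TAV$ and $A_{22}=V_\perp^TAV_\perp$. Lemma 3.2 gives

$$
\|A_{11}-tH\|\lesssim51^{-k}t+51^{-2k}\lesssim\theta^{2k}t .
$$

The blocks $A_{uu}$ do not contribute to $A_{21}$, since $q$ is an eigenvector of each. Hence $\|A_{21}\|\lesssim51^{-k}$. The change of radii alters $A$ by a matrix of norm $\lesssim t$, so Lemma 3.3 still gives $A_{22}\succeq ck^{-2}I$.

Let $J=A_{22}^{-1}A_{21}$, so that $\|J\|\lesssim51^{-k}$. The Schur complement is

$$
A_{11}-A_{21}^TJ=t(H+\Delta),\qquad\|\Delta\|\lesssim\theta^{2k}.
$$

It is nonsingular, and it is SPD if $H$ is. The same then holds for $A$. Block inversion gives

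$$
tA^{-1}=(V-V_\perp J)(H+\Delta)^{-1}(V-V_\perp J)^T+tV_\perp A_{22}^{-1}V_\perp^T .
$$

The left side of (3.9) is therefore $\lesssim\theta^{2k}$, and hence at most $\theta^k$. Finally, $\|A\|\lesssim1$ and $\|A^{-1}\|\lesssim1/t\lesssim50^{2k}$. □

**3.4. Five-point matrices.** Let $\Gamma=\{1,\dots,M\}^2\times\{1,\dots,M'\}^{d-2}$ with $1\le M'\le M$. A real symmetric matrix $F$ indexed by $\Gamma$ is a *five-point matrix* if $F_{uv}=0$ unless $u-v\in\{0,\pm e_1,\pm e_2\}$.

THEOREM 3.5. *Let $F$ be a five-point matrix with $\|F\|_{\max}\le1/2$ and $\|F^{-1}\|\le K$, where $K\ge2$. Let $0<\epsilon\le1/2$ and $\lambda=\log(MK/\epsilon)$. There is a kernel matrix (2.1), on $\Theta(|\Gamma|)$ rings of $s=\Theta(\lambda)$ points each, such that:*

1. *$\operatorname{cond}(A)\le e^{C\lambda}$ and $t\|A^{-1}\|\le CK$, and $A$ is SPD if $F$ is.*
2. *Up to a dilation, each $3u$ with $u\in\Gamma$ is the center of a ring, all points are within distance $C$ of $3\Gamma$, and distinct points are at least $c/\lambda$ apart.*
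3. *If $W$ consists of the columns of $V$ for these rings and $X_0=\{x_{u,0}:u\in\Gamma\}$, then*

$$
(3.10)\qquad \|tW^TA^{-1}W-F^{-1}\|\le\epsilon,\qquad \big\|st\,A^{-1}|_{X_0\times X_0}-F^{-1}\big\|\le\epsilon .
$$

*Proof.* Place a center at $3u$ for each $u\in\Gamma$. On each grid edge $\{u,v\}$ in direction $e_1$ or $e_2$, add the two trisection points and an apex that forms an equilateral triangle with them in the same $(e_1,e_2)$ plane. Color the $3\times3$ cells of each plane as a checkerboard. Put the apexes of horizontal edges in black cells and those of vertical edges in white cells.

The integer centers at distance 1 are the consecutive points on the grid edges, and other integer centers are at least $\sqrt2$ apart. An apex is at distance 1 from its two trisection points and at least $3/2$ from the other integer centers. Two apexes are at least $3-\sqrt3>5/4$ apart. So this is a contact configuration.

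For the edge $\{u,v\}$ let $b=F_{uv}$ and $a_{uv}=\sqrt{1+b^2}$. Give the apex the diagonal entry $1/(1-b)$, and each trisection point the entry $1-b+a_{uv}$. Give the center $3u$ the entry $F_{uu}+\sum_va_{uv}$, summed over its edges. These entries lie in $[-5,5]$ and define a contact matrix $H$.

Eliminating the apex leaves on the two trisection points the matrix

$$
\begin{bmatrix}a_{uv}&b\\ b&a_{uv}\end{bmatrix},\qquad\text{whose inverse is}\qquad\begin{bmatrix}a_{uv}&-b\\ -b&a_{uv}\end{bmatrix}.
$$

Eliminating these two points adds $b$ to the $(u,v)$ entry and subtracts $a_{uv}$ from the $(u,u)$ and $(v,v)$ entries. The Schur complement of $H$ on $\Gamma$ is therefore $F$.

The eliminated $3\times3$ blocks are SPD with uniformly bounded inverses. Thus $H^{-1}|_{\Gamma\times\Gamma}=F^{-1}$, $\|H^{-1}\|\le CK$, and $H$ is SPD if $F$ is. Apply Theorem 3.4 with $N=CM^dK$ and with $k=\Theta(\lambda)$ so large that $s\theta^k\le\epsilon$. Both estimates in (3.10) follow from (3.9), the second because the first entry of $q$ is $s^{-1/2}$. □

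The centers and the diagonal $\delta$ depend only on $\Gamma$, $K$ and $\epsilon$. The entries of $F$ enter only through the radii.

**4. Arbitrary farfield blocks.** We now encode a dense matrix in a five-point matrix.

**4.1. A planar multiplication scheme.** Let $B=[b_{ij}]$ be a real or complex $m\times m$ matrix with $\|B\|_{\max}\le1/2$. Consider registers $r_1,\dots,r_{2m}$. Initially $r_{m+1-j}$ holds an input $x_j$, and $r_{m+i}$ holds an accumulator $y_i$.

There are $2m-1$ rounds of three steps each. In round $i+j-1$ we apply the following steps, with $a=m+i-j$ and $\beta_{ij}=(-1)^{m-j+1}b_{ij}$:

$$
(4.1)\qquad r_{a+1}\leftarrow r_{a+1}+(1+\beta_{ij})r_a,\qquad r_a\leftarrow r_a-r_{a+1},\qquad r_{a+1}\leftarrow r_{a+1}+r_a .
$$

They map $(r_a,r_{a+1})=(x,y)$ to $(-y-\beta_{ij}x,\ x)$. Different pairs $(i,j)$ in one round use disjoint registers. By induction, $x_j$ is in $r_a$ and the $i$th accumulator is in $r_{a+1}$ when the pair $(i,j)$ is treated. At the end,

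$$
(4.2)\qquad r_i=(-1)^my_i+(Bx)_i,\qquad i=1,\dots,m.
$$

Each operation adds $g$ times a *source* register to a neighboring *target* register, where $1/2\le|g|\le3/2$. Let $T_l$ be the matrix of step $l$, for $l=1,\dots,L$ with $L=6m-3$. We use two kinds of boundary conditions:

(I) the initial values $x$ and $y$ are prescribed;

(II) the initial values $y$ and the final values $r_1,\dots,r_m$ are prescribed, and $B$ is nonsingular.

LEMMA 4.1. *With either boundary condition, the system $r^{(l)}=T_lr^{(l-1)}+f^{(l)}$, $l=1,\dots,L$, has a unique solution. The map from the boundary values and the $f^{(l)}$ to the solution has norm at most $Cm^C$ in case (I), and at most $Cm^C(1+\|B^{-1}\|)$ in case (II).*

*Proof.* Each input meets each accumulator once. Hence a product of consecutive full rounds equals $\begin{bmatrix}I&0\\B'&I\end{bmatrix}$ up to signed permutations, with $\|B'\|_{\max}\le1/2$. Since $\|T_l\|\le3$, every product of consecutive steps has norm at most $Cm$. This proves case (I). In case (II), equation (4.2), with the propagated terms $f^{(l)}$ added, determines $x$ by one multiplication with $B^{-1}$. Case (I) then applies. □

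**4.2. The main theorem.**

THEOREM 4.2. *Let $m\ge2$ and $0<\epsilon\le1/2$. Let $B\in\mathbb R^{m\times m}$ satisfy $\|B\|_{\max}\le1/2$, and put $\lambda=\log(m/\epsilon)$. There are an SPD kernel matrix (2.1) on $O(m^2\lambda)$ points with $\operatorname{cond}(A)\le e^{C\lambda}$, an $m\times m$ farfield block $Y\times Z$, and a scalar $\gamma$ such that*

$$
(4.3)\qquad \big\|\gamma\,A^{-1}|_{Y\times Z}-B\big\|\le\epsilon .
$$

*If $\|B^{-1}\|\le K$ with $K\geq 2$, the same holds with $B^{-1}$ in place of $B$ in (4.3) and with $\lambda=\log(mK/\epsilon)$. In both cases, for given $m$, $K$ and $\epsilon$, each point is an explicit function of $O(1)$ entries of $B$.*

*Proof.* We write a square linear system with one unknown $w(i,j)$ at each point of the grid $\{0,\dots,12m-1\}^2$. Register $a$ runs along row $2a$, and $w(2l,2a)$ is its value after step $l$.

For an operation of step $l$ with source $a$, target $a'$ and multiplier $g$, name the corners of one grid cell

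$$
w_1=w(2l-1,2a'),\quad w_2=w(2l,2a'),\quad w_3=w(2l,a+a'),\quad w_4=w(2l-1,a+a').
$$

The rows of the matrix $R$ are the following linear forms:

- for each operation, $w_3-w(2l,2a)$, $\ w_2-w_1-gw_3$ and $w_4-w_1+gw_3$;
- $w(i,2a)-w(i-1,2a)$, for each register $a$ and $1\le i\le2L$ such that $w(i,2a)$ is not the corner $w_2$ of an operation;
- the unknown itself, for each of the $2m$ prescribed boundary values and for each unused grid point.

The matrix $R$ is square. After the copies and auxiliary unknowns are eliminated, a system with matrix $R$ becomes the system of Lemma 4.1. So $\|R^{-1}\|$ satisfies the bounds of that lemma.

Put $F=R^TR/12$. This matrix is SPD, and $\|F\|_{\max}\le1/2$. The only pairs of unknowns that share a row of $R$ without being grid neighbors are the pairs $w_1,w_3$. Their product cancels in

$$
(w_2-w_1-gw_3)^2+(w_4-w_1+gw_3)^2 .
$$

Hence $F$ is a five-point matrix.

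If the boundary value at $u$ is prescribed by row $\nu$, then $R^Te_\nu=e_u$, and so $F^{-1}e_u=12R^{-1}e_\nu$. Let "in" denote the initial positions of $x_1,\dots,x_m$, and "out" the final positions of $r_1,\dots,r_m$. By (4.2),

$$
F^{-1}|_{\rm out\times in}=12B\ \text{ in case (I)},\qquad F^{-1}|_{\rm in\times out}=12B^{-1}\ \text{ in case (II)}.
$$

Apply Theorem 3.5 with $M=12m$ and $M'=1$, and take $\gamma=st/12$. The corresponding subsets of $X_0$ have radii at most $3m$, and their centers are at least $36m-19$ apart. They therefore form a farfield block. The last assertion follows from (3.8) and the formulas for $F$ and $H$. □

**5. Rank analysis.** Theorem 4.2 already excludes small ranks at high accuracy. A simpler choice of $F$ gives the sharp exponent in every dimension, and at a fixed accuracy.

**5.1. Lower bounds.**

THEOREM 5.1. *There is a constant $c_0>0$ such that, for infinitely many $n$, some SPD kernel matrix (2.1) on $n$ points has $\operatorname{cond}(A)\le n^C$ and the following properties.*

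1. *Every $\mathcal H$ matrix $G$ of rank $r$ with $\|A^{-1}-G\|\le c_0\|A^{-1}\|$ satisfies*
$$r\ge c\,(n/\log n)^{1-1/d}.$$
2. *If $G$ is an SPD $\mathcal H$ matrix of rank $r$ and $\chi$ is the ratio of the extreme eigenvalues of $GA$, then*
$$\chi^{(d+1)/2}\,(r+\log^dn)\ge c\,(n/\log n)^{1-1/d}.$$

*The distance from any point of the bounding cube to $X$ is at most $C\log n$ times the smallest distance in $X$.*

*Proof.* Take $M'=M$ large. Let $F$ act as $T=\frac14\operatorname{tridiag}(-1,2,-1)$ on each of the $M^{d-1}$ grid lines in direction $e_1$, with no coupling between lines. For $i\le j$,

$$
(T^{-1})_{ij}=\frac{4i(M+1-j)}{M+1},
$$

so $\|F^{-1}\|\le2M^2$. Apply Theorem 3.5 with $K=2M^2$ and $\epsilon=1/2$. This gives $n=\Theta(M^d\log M)$ and the claims on conditioning and geometry.

Let $Y$ and $Z$ consist of the rings at the centers $3u$ with $M/4\le u_1\le M/3$ and $2M/3\le u_1\le3M/4$, respectively. Their distance is at least $c\operatorname{diam}X$. The corresponding block of $F^{-1}$ is a direct sum of $M^{d-1}$ matrices. Each has entries at least $M/8$ and hence norm at least $cM^2$. By (3.10) and $t\|A^{-1}\|\le CM^2$, there is $c_0\in(0,1/4]$ such that

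$$
(5.1)\qquad A^{-1}|_{Y\times Z}\ \text{has at least } M^{d-1}\text{ singular values}\ \ge4c_0\|A^{-1}\|.
$$

Thus every matrix within $3c_0\|A^{-1}\|$ of $A^{-1}$ has rank at least $M^{d-1}$ on $Y\times Z$. Lemma 2.3, with a sufficiently large constant $l$, gives $\operatorname{rank}G|_{Y\times Z}\le Cr$. This proves the first property.

For the second, Lemma 2.2 provides a symmetric $\mathcal H$ matrix $\hat A$ of rank $C\log^dn$ with $\|A-\hat A\|\le c_0/(2\|A^{-1}\|)$. Then $\hat A$ is SPD and $\|\hat A^{-1}-A^{-1}\|\le c_0\|A^{-1}\|$. After scaling $G$, the spectrum of $S=\hat A^{1/2}G\hat A^{1/2}$ lies in $[1,2\chi]$.

Chebyshev approximation gives a polynomial $p$ of degree less than $\ell\le C\sqrt\chi$ with $|1-xp(x)|\le c_0$ on this interval. For $P=p(G\hat A)G$,

$$
\hat A^{-1}-P=\hat A^{-1/2}\big(I-Sp(S)\big)\hat A^{-1/2}.
$$

Hence $\|A^{-1}-P\|\le3c_0\|A^{-1}\|$, and $\operatorname{rank}P|_{Y\times Z}\ge M^{d-1}$.

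The Horner form of $P$ contains fewer than $2\ell$ occurrences of $G$ and $\hat A$. Replace them one at a time by their near parts from Lemma 2.3. Each replacement changes the result by a matrix of rank at most $C2^{dl}(r+\log^dn)$. The final matrix couples only points within distance $C\ell2^{-l}\operatorname{diam}X$, so it vanishes on $Y\times Z$ for a suitable $l$ with $2^l\le C\ell$. Therefore

$$
M^{d-1}\le C\ell^{d+1}(r+\log^dn).\qquad\square
$$

With $G=I$, the same argument shows that (5.1) forces $\operatorname{cond}(A)\ge n^c$. Polynomial growth of the condition number is thus unavoidable in such examples.

**5.2. A matching upper bound.** The following proof is a geometric separator argument of the kind used by Teng [21].

THEOREM 5.2. *Fix $b>0$. Let $A$ be any kernel matrix (2.1) for which $\operatorname{cond}(A)$ and the spread of $X$ are at most $n^b$. Then there is an $\mathcal H$ matrix $G$ of rank $O(n^{1-1/d}\log^dn)$ with $\|A^{-1}-G\|\le n^{-b}\|A^{-1}\|$. The implied constant also depends on $b$.*

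*Proof.* By Lemma 2.2, there is an $\mathcal H$ matrix $\hat A$ of rank $r_0=O(\log^dn)$ such that $G=\hat A^{-1}$ has the required accuracy. Let $Q,Q'$ be admissible boxes of side $h$. Choose $\sigma$ uniformly in $(0,1)$, and let $Q_\sigma$ be the cube obtained by enlarging $Q$ by $\sigma h$ on every side. It is disjoint from $Q'$.

Put $Y=X\cap Q_\sigma$ and $Z=X\setminus Y$. Corresponding off-diagonal blocks of a matrix and its inverse have equal rank when the diagonal blocks are square [10]. So $\operatorname{rank}G|_{Y\times Z}=\operatorname{rank}\hat A|_{Y\times Z}$, which is at most $r_0$ times the number of admissible leaves that meet $Y\times Z$.

For such a leaf, of side $h'$, the boundary of $Q_\sigma$ passes within $Ch'$ of its first box. If $h'\ge h$, there are at most $C$ such leaves per level, and only $O(\log n)$ levels occur because of the bound on the spread. If $h'=2^{-j}h$, there are at most $C\min(n,2^{dj})$ candidates, and each qualifies with probability at most $C2^{-j}$. The expected number of leaves is therefore

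$$
O(\log n)+C\sum_{j\ge1}2^{-j}\min(n,2^{dj})=O(n^{1-1/d}).
$$

Some $\sigma$ attains this bound, and $Y\times Z$ contains the block of $Q$ and $Q'$. □

**6. The Cauchy kernel.** We now take $X\subset\mathbb C$ and the kernel of [4, (2.1)],

$$
(6.1)\qquad \kappa(x,y)=\frac1{x-y}\quad(x\ne y),\qquad\kappa(x,x)=d_x .
$$

When $d_x=0$ the matrix is skew-symmetric, so its diagonal cannot be tuned as in (3.8). We use rings with an odd number of points and move their centers instead.

Let $z_u\in\mathbb C$ be at most $N$ centers with mutual distances at least $0.9$. Let $k\ge C_0\log N$ be even. In this section $s=2k+1$, $\zeta=e^{2\pi\mathrm i/s}$ and $x_{u,j}=z_u+\rho\zeta^j$, with $\rho=1/100$ as before. Define

$$
q_\mu=s^{-1/2}(\zeta^{-j\mu})_{j=0}^{s-1}\quad(0\le\mu\le2k),\qquad V=I\otimes q_k,\qquad t=s\binom{2k}k\rho^{2k}.
$$

Then $50^{-2k}\le t\le s\,50^{-2k}$.

LEMMA 6.1. *Let $d_x=0$. Let $H_{uv}=(z_u-z_v)^{-s}$ for $u\ne v$, and $H_{uu}=0$. If $\|H^{-1}\|\le N$, then $A$ is nonsingular, $\operatorname{cond}(A)\le e^{Ck}$, and (3.9) holds.*

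*Proof.* The sum $\sum_{j=1}^{s-1}\zeta^{-j\nu}/(1-\zeta^j)$ equals $k$ for $\nu=0$, and it decreases by 1 each time $\nu$ increases by 1, up to $\nu=2k$. Hence

$$
q_\mu^TA_{uu}q_\nu=\begin{cases}(k-\nu)/\rho,&\mu+\nu=2k,\\0,&\text{otherwise}.\end{cases}
$$

For $u\neq v$, Taylor expansion gives

$$
q_\mu^TA_{uv}q_\nu=s\sum_{a\equiv\mu,\ b\equiv\nu}(-1)^a\binom{a+b}a\frac{\rho^{a+b}}{(z_u-z_v)^{a+b+1}},
$$

where $a,b\ge0$ and the congruences are modulo $s$. Since $2\rho/0.9=1/45$, this entry has modulus at most $2s\,45^{-\mu-\nu}$. For $\mu=\nu=k$ it differs from $tH_{uv}$ by at most $2s\,45^{-4k}$.

Let $U=I\otimes[q_0,\dots,q_{2k}]$, which is unitary. Put $D=I\otimes\operatorname{diag}(45^{\mu-k})$ and $\tilde A=DU^TAUD$. The scaling leaves the block of each ring unchanged, and it makes all entries between different rings $\lesssim45^{-2k}$.

Partition $\tilde A$ with the indices $\mu=k$ first, and write $D=\operatorname{diag}(I,D_2)$. Let $\Lambda$ be the part of $\tilde A_{22}$ that comes from the blocks $A_{uu}$. Then $\|\Lambda^{-1}\|\le\rho$ and $D_2\Lambda^{-1}D_2=\Lambda^{-1}$. The norms of $\tilde A_{12}$, $\tilde A_{21}$ and $\tilde A_{22}-\Lambda$ are all $\lesssim45^{-2k}$. So the Schur complement is $t(H+\Delta)$, with $\|\Delta\|\lesssim45^{-4k}/t\le40^{-2k}$. Block inversion gives

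$$
tA^{-1}=U\left(\begin{bmatrix}I\\-J\end{bmatrix}(H+\Delta)^{-1}\begin{bmatrix}I&-J'\end{bmatrix}+\begin{bmatrix}0&0\\0&tD_2\tilde A_{22}^{-1}D_2\end{bmatrix}\right)U^T,
$$

where $J=D_2\tilde A_{22}^{-1}\tilde A_{21}$ and $J'=\tilde A_{12}\tilde A_{22}^{-1}D_2$. Since $\|D_2\|=45^k$, we have $\|J\|,\|J'\|\lesssim45^{-k}$ and

$$
\|D_2\tilde A_{22}^{-1}D_2\|\le\|\Lambda^{-1}\|+45^{2k}\|\tilde A_{22}^{-1}-\Lambda^{-1}\|\lesssim1 .
$$

This proves (3.9). The condition number is bounded as in Theorem 3.4. □

THEOREM 6.2. *Consider the kernel (6.1) with any prescribed values $|d_x|\le1$. With positive definiteness omitted, Theorem 4.2 holds for complex $B$, and the first property in Theorem 5.1 holds with $d=2$ for matrices with $\operatorname{cond}(A)\le n^C$. Theorem 5.2 also holds with $d=2$.*

*Proof.* First let $d_x=0$. Call a lattice point $j+\mathrm ib$ a *variable* if $j+b+m$ is odd, and an *equation* otherwise. We select centers as follows.

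- Register $a$ is a horizontal path at height $3a$. It runs from the variable in column 1 or 2 to the variable in column $3L+1$ or $3L+2$.
- Wherever a boundary value is prescribed, the path is extended by one equation.
- For an operation of step $l$ with source $a$ and target $a+\sigma$, $\sigma=\pm1$, the two paths are joined by the two lattice points between them in column $3l$.

By (4.1), the sources in step $l$ satisfy $a\equiv l+m+1\pmod 2$. Each vertical link therefore leaves a variable $z$, passes through an equation and a variable, and ends at an equation of the target path. Variables and equations are equal in number.

Move the inner equation of the link from $z+\mathrm i\sigma$ to $z+\mathrm i\sigma(1+\xi)$, where

$$
\xi=-\tanh\frac{\log(\mathrm i\sigma g)}{2s},\qquad\text{so that}\qquad\Big(\frac{1-\xi}{1+\xi}\Big)^s=\mathrm i\sigma g .
$$

Here $g$ is the multiplier of the operation. We have $|\xi|\le C/s$ and $c\le|1\pm\xi|^s\le C$.

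Let $H_0$ retain the entries of $H$ between lattice neighbors. All other centers are at least $1.3$ apart, so $\|H-H_0\|\le N\,1.3^{-s}$. With the equations listed first,

$$
H_0=\begin{bmatrix}0&R\\-R^T&0\end{bmatrix},\qquad H_0^{-1}=\begin{bmatrix}0&-R^{-T}\\R^{-1}&0\end{bmatrix}.
$$

Since $s\equiv1\pmod4$, the row of $R$ for an equation inside a path is $w_{\rm left}-w_{\rm right}$, with the additional term $-\mathrm i\sigma w_{\rm link}$ if a link ends there. The row for a moved equation is $w_{\rm link}-\mathrm i\sigma g\,w_{\rm source}$, up to a factor of modulus between $c$ and $C$. Together they express $w_{\rm right}=w_{\rm left}+g\,w_{\rm source}$.

Thus $R$ is again the system of Lemma 4.1, and $R^{-1}$ satisfies the bounds of that lemma, independently of $k$. It contains $-B$ in case (I) and $B^{-1}$ in case (II). This block connects the opposite ends of the first $m$ paths, which have radii at most $3m/2$ and centers at least $18m-11$ apart. Lemma 6.1 with a sufficiently large $k=\Theta(\lambda)$, restricted to the points $x_{u,0}$, gives (4.3).

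For the rank bound, take $M$ horizontal paths of $2M$ lattice points, spaced 3 apart and without links, each beginning with an equation. Then $-R^{-1}$ is a direct sum of $M$ lower triangular matrices of ones, and $\|H_0^{-1}\|\le M$. Its block between the last third of the variables and the first third of the equations has $M$ singular values that are at least $cM$. Lemma 6.1 with $k=\Theta(\log M)$ gives (5.1), and the first property of Theorem 5.1 follows as before.

For a general diagonal, multiply all points by $h=e^{-C'k}$. The kernel matrix becomes $h^{-1}(A+h\operatorname{diag}(d_x))$. Since $\|A^{-1}\|\le e^{Ck}$, the perturbation is negligible when $C'$ is large enough. Finally, Lemma 2.2 holds for (6.1) apart from symmetry, which the proof of Theorem 5.2 does not use. □

**7. Complexity analysis.** The rank bounds concern one representation of the inverse. The next theorem applies to every algorithm, direct or iterative.

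THEOREM 7.1. *Fix $d\ge2$, a rational $\alpha\ge0$, and $a\ge1$. Suppose that an algorithm has the following property. Given $\beta\ge\log n$ and $\beta$-bit data $X,\delta,f$ for which $A(X,\delta)$ is SPD with condition number at most $2^\beta$, it computes $A^{-1}f$ to relative error $2^{-\beta}$ in $n^a\beta^{O(1)}$ bit operations.*

*Then every real $m\times m$ system with $\|B\|_{\max}\le1/2$ and a given bound $\|B^{-1}\|\le K$, $K\ge2$, can be solved to relative error $\epsilon\le1/2$ in*

$$
m^{2a}\log^{O(1)}(mK/\epsilon)
$$

*bit operations. The same conclusion follows from such an algorithm for nonsingular matrices (6.1) with a fixed constant diagonal of modulus at most 1.*

*Proof.* Put $\lambda=\log(mK/\epsilon)$ and normalize the right-hand side $f$. Apply the second part of Theorem 4.2 with tolerance $\epsilon/(3m)$. The numbers $t$ and $\delta$ are sums of $O(\lambda^2)$ kernel values, and each point then requires $O(1)$ evaluations of elementary functions.

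The quantities $\|A\|$, $\|A^{-1}\|$, $t^{\pm1}$, $|\gamma|^{\pm1}$, the coordinates, and the reciprocal distances between points are all at most $e^{C\lambda}$. Hence the data can be computed to $\beta=O(\lambda)$ bits in $m^2\lambda^{O(1)}$ operations. We take $\beta$ so large that rounding preserves positive definiteness, leaves the condition number below $2^\beta$, and changes $\gamma$ times the exact solution by at most $\epsilon\|f\|/(3m)$.

Place $f$ on $Z$ and zeros elsewhere, and call the algorithm once. Restrict its output to $Y$ and multiply by $\gamma$. After increasing $\beta$ by a constant factor, the error of the call contributes at most $\epsilon\|f\|/(3m)$ as well. The result is within $\epsilon\|f\|/m\le\epsilon\|B^{-1}f\|$ of $B^{-1}f$. Since $n=O(m^2\lambda)$, the cost is as claimed. For (6.1), use Theorem 6.2 in the same way. □

To our knowledge, the best available exponent for general dense systems, with polylogarithmic dependence on conditioning and accuracy, is the exponent $\omega$ of matrix multiplication [6]. Any $a<\omega/2$ would beat it, and $a=1$ would solve dense systems in time nearly linear in their number of entries. The reduction uses only points in a plane. The exponent $3/2$ familiar from HSS solvers in the plane [5] corresponds under it to the cubic cost of Gaussian elimination.

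**8. Conclusion.** We showed that the positions of the points can encode an arbitrary matrix in the inverse of a Laplace, Riesz or Cauchy kernel matrix, with a logarithmic overhead in the number of points. Under polynomial bounds on conditioning and spread, the worst-case $\mathcal H$ rank of the inverse is $n^{1-1/d}$ up to logarithmic factors. For the kernels (2.1), a guarantee of small ranks therefore needs hypotheses beyond smoothness of the kernel, positive definiteness of the matrix and polynomial conditioning.

It remains open whether arbitrary farfield blocks can be produced on point sets that are quasi-uniform with a constant ratio, and how small the exponent in the condition number can be made.
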